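\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Prop.}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vb}{\bm{\beta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Price of Cancelling Self-Interference in Impulse Radio UWB Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard SINR model for impulse radio with polarity randomization, an $L$-finger Rake receiver can cancel all the self-interference of almost every $L$-path channel. This paper determines the cost of doing so as $L\to\infty$, for independent Rayleigh taps with a positive Lipschitz power delay profile. The gain of the cancelling Rake does not grow with $L$. It converges in distribution to an explicit multiple of $Z^2$, with $Z$ a real standard normal variable. For taps of unit variance the limit is $Z^2/(8\ln^2 2)$. Partial cancellation is then analyzed, with frame length proportional to $L$. Among Rakes that keep a fraction $\eta\to0$ of the channel gain, the least normalized self-interference is $\eta^{1+o(1)}$ in probability, provided that $\eta\ge L^{-\vartheta}$ for some $\vartheta<1$. Finally, the energy-efficient power control game with $K$ cancelling Rakes and no power limit is considered. In the large-system limit, the processing gain required for a Nash equilibrium to exist with a prescribed probability is of order $LK^2$.
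\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{ltrawideband} (UWB) receivers resolve a large number of paths, which a Rake can combine into a large and stable gain. The same paths make the pulses of an impulse-radio (IR) symbol overlap. This self-interference (SI) grows with the transmit power, and so puts a ceiling on the signal-to-interference-plus-noise ratio (SINR).

An SINR expression for generic Rake weights was derived by Gezici \emph{et al.} \cite{gezici}. Bacci, Luise, Poor and Tulino \cite{blpt} used it to extend the power control game of \cite{goodman} to frequency-selective channels. Their large-system analysis covers weights obtained from the channel through a deterministic diagonal matrix. In \cite{blp} it is applied to partial Rakes, which turn out to have less SI than the all-Rake (ARake) in some cases. It is remarked there that minimum mean-square error (MMSE) combining might change the comparison. MMSE Rakes are studied in \cite{chiang}, with hopping codes that exclude inter-frame interference. Many-tap limits for zero-forcing equalizers are computed in \cite{kuchi}, for block receivers that invert the channel frequency by frequency.

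This work asks how low the SI of \cite{blpt} can be made when the $L$ weights may depend on the channel in any way, and how much gain is lost in return. A finite filter cannot invert a multipath channel. However, the SI depends only on the \emph{sum} of the leakages at opposite lags. This leaves $L-1$ conditions for $L$ weights, and they can generically be met. The conditions form the symmetric polynomial equation, which is classical in spectral factorization and control \cite{wilson,jezek}. Our contribution concerns the size of its exact and approximate solutions on a random channel, which to our knowledge has not been studied.

For independent Rayleigh taps, we find the limit law of the gain of the cancelling Rake, including its constant. We find the exponent of the optimal tradeoff between small gain and small SI, by a construction and a converse valid for all weights. We also show that cancellation makes the processing gain needed by the game quadratic in the number of users.

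The cost of cancellation is set by the zeros of the channel within $O(L^{-2})$ of the unit circle. For real i.i.d.\ coefficients, the rescaled distances of these zeros are asymptotically Poisson. This was conjectured in \cite{shepp}, proved for Gaussian coefficients in \cite{ms}, and extended to sub-Gaussian ones in \cite{cnyz}. We follow that picture and the factorial-moment method of those papers. Two further steps are needed here: each zero carries a weight that depends on the whole channel, and the joint contribution of all the remaining zeros must be shown to vanish.

Sect.~\ref{sec:model} states the model. Exact and partial cancellation are treated in Sects.~\ref{sec:zf} and \ref{sec:partial}, and the game in Sect.~\ref{sec:ne}. Sect.~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\section{Problem Statement}\label{sec:model}

\subsection{Formulation}

There are $K$ users. User $k$ chooses a power $p_k\ge0$ and receives the utility $u_k=R_0f(\gamma_k)/p_k$, with $u_k=0$ if $p_k=0$. Here $R_0$ is the information rate, $\gamma_k$ is the SINR, and $f\ge0$ is the efficiency function. We assume only that $f(\gamma)/\gamma$ has a unique maximizer $\bar\gamma\in(0,\infty)$.

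A symbol occupies $N_f$ frames of $N_c$ chips, so the processing gain is $N=N_fN_c$. Put $n=L-1$. The channel of user $k$ is $\va_k\in\mathbb C^L$, with entries indexed from $0$ to $n$, and is known at the receiver. A \emph{Rake} is any vector $\vb_k\in\mathbb C^L$ for which $\vb_k^H\va_k$ is real and positive. Positive multiples of $\vb_k$ define the same receiver. With the scaling $\|\vb_k\|^2=\vb_k^H\va_k$, which the ARake $\vb_k=\va_k$ satisfies, the SINR of \cite{gezici,blpt} is
\begin{equation}\label{eq:sinr}
\gamma_k=\frac{h_k^{\rm SP}p_k}{h_k^{\rm SI}p_k+\sum_{j\ne k}h_{kj}^{\rm MAI}p_j+\sigma^2}.
\end{equation}
Here $\sigma^2$ is the noise variance and $h_k^{\rm SP}=\vb_k^H\va_k$ is the gain. The SI and multiple-access terms are
\begin{align}
h_k^{\rm SI}&=\frac1{Nh_k^{\rm SP}}\sum_{d=1}^n\omega_d\Big|\sum_l\big(\bar\beta^{(k)}_{l+d}\alpha^{(k)}_l+\bar\alpha^{(k)}_{l+d}\beta^{(k)}_l\big)\Big|^2,\qquad \omega_d=\min\{d/N_c,1\},\label{eq:si}\\
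h_{kj}^{\rm MAI}&=\frac1{Nh_k^{\rm SP}}\sum_{|d|\le n}\Big|\sum_l\bar\beta^{(k)}_{l+d}\alpha^{(j)}_l\Big|^2,\label{eq:mai}
\end{align}
where entries out of range are zero. Expression \eqref{eq:sinr} approximates the physical system for large $N_f$. As in \cite{blpt,blp}, we adopt it as the model, and all our results refer to it.

Dropping the user index, we describe a Rake by its \emph{gain fraction} and its \emph{normalized SI},
\[
\eta(\vb)=h^{\rm SP}/\|\va\|^2\in(0,1],\qquad \nu(\vb)=Nh^{\rm SI}/h^{\rm SP}.
\]
Its SINR ceiling is $N/\nu(\vb)$. The ARake has $\eta=1$. For a flat profile and $N_c/L\to\rho\ge1$, it has $\nu\to2/(3\rho)$ \cite{blpt}.

\subsection{System Model}

\begin{assumption}\label{ass}
The taps are independent across users and paths, with $\alpha_l^{(k)}\sim\mathcal{CN}(0,\sigma_k^2v(l/n))$. The constants $\sigma_k>0$ are fixed. The power delay profile $v$ is a fixed positive Lipschitz function on $[0,1]$ with $\int_0^1v=1$.
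\end{assumption}

This includes the flat and exponential Rayleigh models of \cite{blp}. We write $V(\tau)=\int_0^\tau v$.

Let $\Pn$ be the space of polynomials of degree at most $n$, and set $a(z)=\sum_l\alpha_lz^l$ and $b(z)=\sum_l\beta_lz^l$. Integrals, measures $|\cdot|$ of sets, inner products and norms $\|\cdot\|_p$ on the unit circle $\T$ use normalized arc length. The inner sums in \eqref{eq:si} are Fourier coefficients of $2g$, where $g=\re(b\bar a)$ on $\T$. Hence, for any scaling of $\vb$,
\begin{equation}\label{eq:poly}
\eta(\vb)=\frac{\hat g_0^2}{\|a\|_2^2\|b\|_2^2},\qquad
\nu(\vb)=\frac4{\hat g_0^2}\sum_{d=1}^n\omega_d|\hat g_d|^2 .
\end{equation}
Trigonometric polynomials are extended off $\T$ as Laurent polynomials, and $F^*(z)=\overline{F(1/\bar z)}$.

\section{The Zero-Forcing Rake}\label{sec:zf}

Call a channel \emph{regular} if $\alpha_0\alpha_n\ne0$, the zeros $z_1,\dots,z_n$ of $a$ are simple, and $z_i\bar z_j\ne1$ for all $i,j$. Irregular channels lie in a proper real algebraic set, so they have probability zero under Ass.~\ref{ass}. For a regular channel define
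\[
m_j=\frac1{z_ja'(z_j)a^*(z_j)},\qquad e_j(z)=\frac{z+z_j}{z-z_j}\,a(z)\in\Pn .
\]
The next statement is a form of the classical solvability result \cite{jezek}.

\begin{proposition}\label{prop:zf}
Let the channel be regular, and let $g$ be a real trigonometric polynomial of degree less than $n$. The solutions $b\in\Pn$ of $\re(b\bar a)=g$ on $\T$ are $b_g+\ii ta$, $t\in\mathbb R$, where
\[
b_g=\sum_jm_jg(z_j)e_j .
\]
Exactly one solution has $\langle b,a\rangle$ real, namely $\tilde b_g=b_g-\ii a\im\langle b_g,a\rangle/\|a\|_2^2$, and $\|\tilde b_g\|_2\le\|b_g\|_2$. In particular, up to scale, $\tilde b_1$ is the only Rake without SI.
\end{proposition}

A proof is included in App.~\ref{app:zf}. We call $\tilde b_1$ the zero-forcing Rake (ZRake). Its gain is $h^{\rm Z}=\|\tilde b_1\|_2^{-2}$, which does not depend on $N_c$ or $N_f$.

Let $B$ be a circular complex Brownian bridge on $[0,1]$ with $\E|B(\tau)|^2=\tau(1-\tau)$, and define
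\begin{equation}\label{eq:kappa}
R=\Big(\int_0^1|B(V(\tau))|^2d\tau\Big)^{1/2},\qquad \kappa=\frac1{8\pi(\E R)^2}.
\end{equation}

\begin{theorem}\label{th:law}
Under Ass.~\ref{ass}, as $L\to\infty$,
\[
h_k^{\rm Z}\ \xrightarrow{\ d\ }\ \kappa\,\sigma_k^2Z^2,
\]
where $Z$ is a real standard normal variable. For the flat profile,
\[
\kappa=\frac1{8\ln^22}\approx0.260 .
\]
In general $1/(8\pi\Omega)\le\kappa\le1/(2\pi^2\Omega)$, where $\Omega=\int_0^1V(1-V)$.
\end{theorem}

Theorem~\ref{th:law} is proved in App.~\ref{app:law}.

The gain of the ARake is asymptotic to $L\sigma_k^2$. Cancellation therefore loses the whole factor $L$, and it also loses the averaging of the fading. For a flat profile, the mean of the limit law is $5.8$~dB below the mean gain of a single path. Its lower tail is also heavier: the probability of $[0,x]$ is of order $\sqrt x$, against $x$ for one Rayleigh path.

\section{Partial Cancellation}\label{sec:partial}

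One might hope that a small residual SI would restore a fixed share of the gain. To examine this, let
\[
\nu_{\min}(\eta)=\min\{\nu(\vb):\eta(\vb)\ge\eta\},
\]
where the minimum is over all Rakes for the realized channel.

\begin{theorem}\label{th:trade}
Let Ass.~\ref{ass} hold, and let $L\to\infty$ with $N_c/L\to\rho\in(0,\infty)$. Let $\eta_L\to0$ be a deterministic sequence with $\eta_L\ge L^{-\vartheta}$ for some $\vartheta<1$. Then
\[
\frac{\ln\nu_{\min}(\eta_L)}{\ln\eta_L}\to1\quad\text{in probability.}
\]
\end{theorem}

The proof is given in App.~\ref{app:trade}. In this range, each decibel of SI suppression costs asymptotically one decibel of gain. The sequence $\eta_L$ may tend to zero arbitrarily slowly. The range of $\vartheta$ cannot be enlarged: by Theorem~\ref{th:law}, $\nu_{\min}(1/L)=0$ with probability bounded away from zero.

A fixed Rake with SI has an SINR ceiling. If the weights are adapted to the power, the ceiling is replaced by a square-root law.

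\begin{proposition}\label{prop:sqrt}
Let $K=1$, let Ass.~\ref{ass} hold, and let $N_c/L\to\rho\in(0,\infty)$. Suppose that $s=p_1L\sigma_1^2/(N\sigma^2)$ is deterministic, tends to infinity with $L$, and satisfies $s\le L^{2\vartheta}$ for some $\vartheta<1$. Then $\max_{\vb}\gamma_1=Ns^{1/2+o(1)}$ in probability.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:sinr}, $N/\gamma_1=\nu(\vb)+c_L/(s\eta(\vb))$, where $c_L=L\sigma_1^2/\|\va\|^2\to1$ in probability. A Rake attaining $\nu_{\min}(s^{-1/2})$ makes both terms at most $s^{-1/2+o(1)}$. Conversely, every Rake has either $\eta(\vb)<s^{-1/2}$ or $\nu(\vb)\ge\nu_{\min}(s^{-1/2})$. So one of the two terms is at least $s^{-1/2+o(1)}$.
\end{IEEEproof}

\section{The Nash Equilibrium With Zero-Forcing Rakes}\label{sec:ne}

Suppose that every user is received by a ZRake and that powers are not capped. Then $\gamma_k$ is linear in $p_k$, so every best response attains $\gamma_k=\bar\gamma$. The channel-dependent targets of \cite{blpt} are thus replaced by exact SINR balancing.

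Set $H_{kj}=h_{kj}^{\rm MAI}/h_j^{\rm Z}$ for $j\ne k$, and $H_{kk}=0$. In terms of $q_k=h_k^{\rm Z}p_k$, the pure Nash equilibria are the positive solutions of
\[
\mathbf q=\bar\gamma(\mathbf H\mathbf q+\sigma^2\mathbf 1).
\]
By the Perron--Frobenius criterion of power control (see, e.g., \cite{foschini}), a solution exists if and only if $\bar\gamma\,r(\mathbf H)<1$, where $r$ is the spectral radius. It is then unique. Let $\Pi_L$ be the probability that it exists.

\begin{theorem}\label{th:game}
Let Ass.~\ref{ass} hold. For every $\eps\in(0,1)$ there are constants $c,C>0$, depending only on $\eps$ and $v$, with the following property. If $K\ge2$ and $N_f$ are fixed, and $L\to\infty$ with $N_c/L\to\rho\in(0,\infty)$, then the uncapped game with ZRakes satisfies
\begin{align*}
\liminf\Pi_L&\ge1-\eps&&\text{if }\rho N_f\ge C\bar\gamma K^2,\\
\limsup\Pi_L&\le\eps&&\text{if }\rho N_f\le c\bar\gamma K^2.
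\end{align*}
\end{theorem}

The proof is given in App.~\ref{app:game}. Since $N/L\to\rho N_f$, the required processing gain is of order $\bar\gamma LK^2$. With ARakes the corresponding requirement is of order $\bar\gamma K$, and the equilibrium utilities grow linearly in $L$ \cite{blpt,blp}. With ZRakes, $u_k\le R_0f(\bar\gamma)h_k^{\rm Z}/(\bar\gamma\sigma^2)$, which is bounded in probability by Theorem~\ref{th:law}.

\section{Conclusion}\label{sec:concl}

The SI in the IR-UWB power control model can be removed by the Rake weights alone. On long Rayleigh channels this leaves a gain comparable to that of one path, with an explicit chi-square limit law. In the range of Theorem~\ref{th:trade}, no choice of weights does essentially better than reducing gain and SI in equal proportion. These results support the use of the ARake at fixed SINR targets, and they quantify the power needed to pass its ceiling. We have not identified the factor $\eta^{o(1)}$ in Theorem~\ref{th:trade}, and our proofs do not cover real-valued or non-Gaussian taps.

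\appendices

\section{Proof of Prop.~\ref{prop:zf}}\label{app:zf}

Put $c_j=m_jg(z_j)$ and $F=\sum_jc_j(z+z_j)/(z-z_j)$, so that $b_g=aF$. Consider the rational function $F+F^*-2g/(aa^*)$. At $z_j$, both $F$ and $2g/(aa^*)$ have at most a simple pole, with residue $2z_jc_j$, and $F^*$ is analytic. So the function has no pole at $z_j$. It is invariant under $*$, so it has none at $1/\bar z_j$.

Since $\deg g<n$, the term $g/(aa^*)$ vanishes at $0$ and $\infty$. The function is therefore constant, equal to its value $\sum_j(c_j-\bar c_j)$ at $\infty$. This value is imaginary and the function is real on $\T$, so it is zero. Hence $\re(b_g\bar a)=|a|^2\re F=g$ on $\T$.

If $b\in\Pn$ and $ba^*+b^*a=0$, then $b(z_j)=0$ for every $j$. Thus $b$ is a multiple of $a$, and the multiplier must be imaginary. Finally, $\tilde b_g$ is obtained by removing from $b_g$ its component along $\ii a$ for the inner product $\re\langle\cdot,\cdot\rangle$, which gives the norm bound. By \eqref{eq:poly}, a Rake has no SI exactly when $g$ is constant. \hfill$\blacksquare$

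\section{Preliminary Results}\label{app:pre}

In Apps.~\ref{app:pre}--\ref{app:trade} we consider one user, take $\sigma_k=1$ by scaling, and let $L$ be large. The letters $p,q,r$ now denote exponents. Constants $c,C$ may depend on $v$, $\rho$ and fixed exponents, but not on $L$. The notation $O_P$ means bounded in probability.

Divide $\T$ into $L$ equal arcs $I_i$, and let $S_i$ be the infinite sector spanned by $I_i$. Let $\mathbb D$ be the closed unit disc. We use the following classical facts for $1<q<\infty$ \cite{zygmund}:
\begin{itemize}
\item the projection onto nonnegative frequencies is bounded on $L^q(\T)$ (M.~Riesz);
\item for a polynomial $P$, the function $\mathcal MP(\zeta)=\sup_{0\le t\le1}|P(t\zeta)|$ satisfies $\|\mathcal MP\|_q\le C\|P\|_q$ (Hardy--Littlewood);
\item $\|P'\|_q\le n\|P\|_q$ for $P\in\Pn$ (Bernstein).
\end{itemize}
We also use $\|a\|_\infty=O_P(\sqrt{L\ln L})$ (Salem--Zygmund, see \cite{kahane}). Gaussian moments give $\|a\|_r=O_P(\sqrt L)$ for $r<\infty$, and $\|a\|_2^2/L\to1$ in probability.

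Part (a) of the first lemma is a standard inequality of Plancherel--P\'olya type.

\begin{lemma}\label{lm:syn}
(a) If $P\in\Pn$ and $1<q<\infty$, then $\sum_i\sup_{S_i\cap\mathbb D}|P|^q\le CL\|P\|_q^q$.

(b) Let $2\le p<\infty$ and $1/r=1/2-1/p$. For any $c_j\in\mathbb C$, with $\tau_i=\sum_{z_j\in S_i}|c_j|$,
\[
\Big\|\sum_jc_je_j\Big\|_2\le CL\|a\|_r\Big(\frac1L\sum_i\tau_i^p\Big)^{1/p}.
\]
\end{lemma}

\begin{IEEEproof}
(a) On each circular arc across $S_i$, $|P|$ is at most its average plus its variation. So the supremum is at most $\int_{I_i}(L\,\mathcal MP+2\pi\mathcal MP')$. Apply H\"older's inequality, sum over $i$, and use the Hardy--Littlewood and Bernstein inequalities.

(b) Take $P\in\Pn$ with $\|P\|_2=1$, and put $u=a\bar P$ and $1/q=1-1/p$. Then $\|u\|_q\le\|a\|_r$. Expanding $(z+z_j)/(z-z_j)$ on $\T$ gives
\begin{equation}\label{eq:herg}
\langle e_j,P\rangle=\begin{cases}\hat u_0+2\sum_{d=1}^n\hat u_dz_j^d,&|z_j|<1,\\[2pt]-\hat u_0-2\sum_{d=1}^n\hat u_{-d}z_j^{-d},&|z_j|>1.\end{cases}
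\end{equation}
Up to conjugation, these are the values of two polynomials in $\Pn$, at $z_j$ and at $1/\bar z_j$ respectively. By Riesz's theorem, both polynomials have $L^q$ norm at most $C\|a\|_r$. Since $z_j$ and $1/\bar z_j$ lie in the same sector, H\"older's inequality and (a) give
\[
\Big|\sum_jc_j\langle e_j,P\rangle\Big|\le CL^{1/q}\|a\|_r\Big(\sum_i\tau_i^p\Big)^{1/p}.
\]
Now maximize over $P$.
\end{IEEEproof}

The Kac--Rice formula \cite[Ch.~6]{azais} states that, for $k\le n$ and $F\ge0$,
\begin{equation}\label{eq:kr}
\E\sum_{j_1,\dots,j_k\text{ distinct}}F(z_{j_1},\dots,z_{j_k};a)
=\int_{\mathbb C^k}\frac{\E\big[F(w;a)\prod_i|a'(w_i)|^2\,\big|\,a(w_1)=\dots=a(w_k)=0\big]}{\pi^k\det\Cov(a(w_1),\dots,a(w_k))}\,dw,
\end{equation}
where $dw$ is Lebesgue measure. Let $\lambda_k$ denote the integrand for $F=1$.

Two symmetries will be used. First, the law of $a$ is invariant under rotations of $z$. Second, the \emph{reversal} $z^na^*(z)$ satisfies Ass.~\ref{ass} with profile $v(1-\tau)$, and its zeros are the points $1/\bar z_j$.

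Estimates like the following are known for Gaussian analytic functions \cite{ns}. We need them uniformly in $L$.

\begin{lemma}\label{lm:count}
(a) Let $\ell(w)=\min\{L,|1-|w||^{-1}\}$. Then $\lambda_k\le k!\,C^k\prod_i\ell(w_i)^2$, with $C$ independent of $k$. The number $\cN_i$ of zeros in $S_i$ satisfies $\E e^{c\cN_i}\le C$.

(b) Let $e^{-1/n}\le|w|,|w'|\le1$, and let $\Delta$ be the angular distance between $w$ and $w'$. Then $cL^2\le\lambda_1(w)\le CL^2$ and
\[
|\lambda_2(w,w')-\lambda_1(w)\lambda_1(w')|\le CL^4(1+L\Delta)^{-2}.
\]
\end{lemma}

\begin{IEEEproof}
(a) If $P\in\Pn$ vanishes at $w$, then $Q=P/(z-w)$ has coefficients
\begin{equation}\label{eq:quot}
Q_l=\sum_{i>l}P_iw^{i-l-1}=-\sum_{i\le l}P_iw^{i-l-1}.
\end{equation}
Young's convolution inequality gives $\|Q\|_2\le\ell(w)\|P\|_2$, and $Q(w)=P'(w)$. For a linear functional $\Lambda$ and a finite set $W$, Gaussian conditioning gives
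\begin{equation}\label{eq:var}
\Var(\Lambda a\mid a|_W=0)=\sup\Big\{|\Lambda P|^2:\ P\in\Pn,\ P|_W=0,\ \sum_l\frac{|P_l|^2}{v(l/n)}\le1\Big\}.
\end{equation}
Dividing a competitor $P$ by $z-w_i$ shows that
\[
\Var\big(a'(w_i)\mid a(w_1),\dots,a(w_k)\big)\le C\ell(w_i)^2\Var\big(a(w_i)\mid a(w_1),\dots,a(w_{i-1})\big).
\]
The product of the variances on the right is the determinant in \eqref{eq:kr}. For centered circular Gaussian variables, H\"older's inequality gives $\E\prod_{i\le k}|X_i|^2\le k!\prod_i\E|X_i|^2$. This proves the bound on $\lambda_k$.

Since $\int_{S_i\cap\mathbb D}\ell^2\le C$, the number of zeros in $S_i\cap\mathbb D$ has factorial moments at most $k!C^k$. It therefore has a bounded exponential moment. Reversal gives the same for the zeros outside $\mathbb D$.

(b) Let $U(w)=(L^{-1/2}a(w),L^{-3/2}wa'(w))$. Its covariance is the Gram matrix of the sequences $1$ and $l/L$, with weights comparable to $1/L$. It thus stays in a compact set of positive definite matrices, which gives the bounds on $\lambda_1$.

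Summation by parts shows that the cross-covariance $\Gamma$ of $U(w)$ and $U(w')$ is $O(1/(L\Delta))$. For small $\Gamma$, the quantity $|ww'|^2\lambda_2/L^4$ is a smooth function of $\Gamma$ and of the two covariances. It is even in $\Gamma$, as is seen by changing the sign of $U(w')$, and it factorizes at $\Gamma=0$. This proves the estimate when $L\Delta$ exceeds a large constant. Otherwise it follows from (a).
\end{IEEEproof}

To control the coefficients $m_j$, put
\[
x_j=n\big|\ln|z_j|\big|,\qquad t_j=L^2|m_j|\,e^{x_j/2}\,(1+\|e_j\|_2/L).
\]

\begin{lemma}\label{lm:res}
For $0<p<1$, every $i$, and $x_0>0$,
\[
\E\sum_{z_j\in S_i}t_j^p\le C,\qquad \E\sum_{j:\,x_j>x_0}t_j^{3/2}\le CLx_0^{-1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Reversal preserves $x_j$ and the values of $|e_j|$ on $\T$. It also preserves $|m_j|=|z_j(aa^*)'(z_j)|^{-1}$. So we need only treat zeros in $\mathbb D$. By rotation, condition on $a(w)=0$ with $w=e^{-x/n}$. Put $X=a'(w)$, $Y=a(1/w)$, and let $K_w\ge cL/(1+x)$ be the unconditional variance of $a(w)$. The previous proof gives $\Var X\le CL^2K_w$.

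For a lower bound on $\Var Y$, take $k=\lfloor n/8\rfloor$ and
\[
P(z)=\sum_{l=n-k+1}^n(z^l-w^kz^{l-k}).
\]
Then $P(w)=0$, $\|P\|_2^2\le2k$, and $P(1/w)\ge k(1-w^{2k})e^{7x/8}$. By \eqref{eq:var},
\[
\Var Y\ge cL\min\{x,1\}^2e^{7x/4}.
\]
By \eqref{eq:quot}, each coefficient of $Q=a/(z-w)$ has variance at most $CL$. Hence all moments of $\|a+2wQ\|_2/L$, which is the value of $\|e_j\|_2/L$ at $z_j=w$, are bounded.

A standard complex Gaussian variable has finite negative moments of every order below $2$. For $0<p<2$, H\"older's inequality therefore bounds the integrand of \eqref{eq:kr} for $\sum_jt_j^p$ by
\[
C\,\frac{L^{2p}e^{px/2}}{w^pK_w}(\Var X)^{1-p/2}(\Var Y)^{-p/2}\le CL^2w^{-p}\min\{x,1\}^{-p}e^{-px/4}.
\]
The area element is $w^2\,dx\,d\theta/n$, and a sector has angle $2\pi/L$. Integration gives both claims.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:law}}\label{app:law}

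Let $s_j=-L^2\ln|z_j|$ and $\xi_j=(|m_j|\,\|e_j\|_2)^{-1}$, so that $\xi_j^{-1}\le t_j/L$. Call $z_j$ \emph{critical} if $|s_j|\le L^{1/8}$. By Lemma~\ref{lm:res},
\begin{equation}\label{eq:summ}
\sum_j|m_j|\le L^{-2}\Big(\sum_jt_j^{8/9}\Big)^{9/8}=O_P(L^{-7/8}).
\end{equation}

\subsection{Reduction to the Zeros Nearest to the Circle}

The Dirichlet kernel has $L^1$ norm $O(\ln L)$. So \eqref{eq:herg} with $u=|a|^2$ and the maximum principle give $|\langle e_j,a\rangle|\le C\|a\|_\infty^2\ln L$. By \eqref{eq:summ},
\[
\|\tilde b_1-b_1\|_2\le|\langle b_1,a\rangle|/\|a\|_2=O_P(L^{-3/8}\ln^2L).
\]

Let $\sum'$ run over the noncritical zeros. Lemma~\ref{lm:res} gives $\sum't_j^{3/2}=O_P(L^{23/16})$, and Lemma~\ref{lm:count} gives $\max_i\cN_i=O_P(\ln L)$. By Lemma~\ref{lm:syn}(b) with $p=2$,
\[
\Big\|{\sum}'m_je_j\Big\|_2^2\le CL\|a\|_\infty^2\,\big(\max_i\cN_i\big)\,L^{-4}\Big({\sum}'t_j^{3/2}\Big)^{4/3}=O_P(L^{-1/12}\ln^2L).
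\]

Put $\Delta=L^{-1/2}$. By Lemma~\ref{lm:count}(a), the expected number of pairs of critical zeros within angular distance $\Delta$ is at most $CL^4(L^{-15/8})^2\Delta=CL^{-1/4}$. Suppose there is no such pair. For each critical zero, let $e_j^\circ$ equal $e_j$ on the arc of angle $\Delta$ centered at $\arg z_j$, and zero elsewhere. These functions have disjoint supports.

At angular distance $\theta$ from $z_j$ we have $|e_j|\le C\|a\|_\infty/\theta$. Hence $\|e_j-e_j^\circ\|_2\le C\|a\|_\infty\Delta^{-1/2}$, and \eqref{eq:summ} gives
\[
\sum_{\rm critical}|m_j|\,\|e_j-e_j^\circ\|_2=O_P(L^{-1/8}\sqrt{\ln L}).
\]
Combining these estimates,
\begin{equation}\label{eq:red}
\|\tilde b_1\|_2=\Big(\sum_{\rm critical}\xi_j^{-2}\Big)^{1/2}+o_P(1).
\end{equation}
Moreover, for $A>0$, Lemma~\ref{lm:res} with $x_0=nA/L^2$ gives, uniformly in $L$,
\begin{equation}\label{eq:tail}
\E\Big(\sum_{|s_j|>A}\xi_j^{-2}\Big)^{3/4}\le\E\sum_{|s_j|>A}\xi_j^{-3/2}\le CA^{-1/2}.
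\end{equation}

\subsection{The Limit Law}

Fix $A,t>0$ and an integer $k\ge1$. Let $\psi(u)=1-e^{-t/u^2}$, with $\psi(0)=1$. We apply \eqref{eq:kr} to $\prod_i\psi(\xi_{j_i})$, restricted to $|s_{j_i}|\le A$. Use the coordinates $w_i=\exp(-s_i/L^2+\ii\theta_i)$, with area element $|w_i|^2L^{-2}ds_i\,d\theta_i$. By Lemma~\ref{lm:count}(a), the integrand in these coordinates is bounded uniformly in $L$. It suffices to find its limit for fixed distinct $\theta_i$ and fixed $s_i\ne0$.

Consider the processes
\[
W_i(\tau)=L^{-1/2}\sum_{l\le n\tau}\alpha_lw_i^l,\qquad 0\le\tau\le1 .
\]
They are jointly circular Gaussian with independent increments. By summation by parts, their covariance matrix at time $\tau$ converges uniformly to $V(\tau)\mathbf I$. So they converge weakly, in the uniform norm, to independent complex Brownian motions run with the clock $V$. The determinant in \eqref{eq:kr} is asymptotic to $L^k$.

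Conditioning on all $a(w_i)=\sqrt L\,W_i(1)$ being zero subtracts a linear regression whose coefficients converge uniformly. The conditioned processes therefore converge to independent copies $B_i\circ V$ of $B\circ V$. Let $R_i$ be defined from $B_i$ as in \eqref{eq:kappa}, and let $D_i=\int_0^1B_i(V(\tau))d\tau$. Both are almost surely nonzero.

By \eqref{eq:quot}, $Q_i=a/(z-w_i)$ has coefficients $-w_i^{-l-1}\sqrt L\,W_i(l/n)$. Since $|w_i|^l\to1$ uniformly in $l\le n$, we obtain, jointly in distribution,
\[
\|Q_i\|_2/L\to R_i,\qquad |Q_i(w_i)|/L^{3/2}\to|D_i|,\qquad |Q_i(1/\bar w_i)|/L^{3/2}\to|D_i|.
\]
We have $a'(w_i)=Q_i(w_i)$ and $|1/\bar w_i-w_i|\sim2|s_i|/L^2$. The value of $\xi$ at the zero $w_i$ is thus
\[
\frac{|w_i|\,|Q_i(w_i)|\,|1/\bar w_i-w_i|\,|Q_i(1/\bar w_i)|}{\|a+2w_iQ_i\|_2}\ \longrightarrow\ \frac{|s_i|\,|D_i|^2}{R_i}.
\]
The variables $a'(w_i)/L^{3/2}$ are Gaussian with bounded variance, which gives uniform integrability. By dominated convergence, the expected sum over distinct $k$-tuples tends to $\mu_A^k$, where
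\[
\mu_A=2\int_{-A}^A\E\big[|D_1|^2\,\psi(|s|\,|D_1|^2/R_1)\big]\,ds .
\]
The Bonferroni inequalities for $\prod_j(1-\psi(\xi_j))$ now give
\[
\E\exp\Big(-t\sum_{|s_j|\le A}\xi_j^{-2}\Big)\to e^{-\mu_A}.
\]
As $A\to\infty$, the substitution $u=|s||D_1|^2/R_1$ eliminates $D_1$:
\[
\mu_A\uparrow4\,\E R\int_0^\infty\psi(u)\,du=4\sqrt{\pi t}\;\E R=\sqrt{2t/\kappa}.
\]
With \eqref{eq:red} and \eqref{eq:tail}, this yields $\E e^{-t/h^{\rm Z}}\to e^{-\sqrt{2t/\kappa}}$. Since $\E e^{-t/Z^2}=e^{-\sqrt{2t}}$, we conclude that $h^{\rm Z}\to\kappa Z^2$ in distribution.

\subsection{The Constant}

The Karhunen--Lo\`eve expansion gives $R^2=\sum_k\varrho_kE_k$, with independent unit exponentials $E_k$ and $\sum_k\varrho_k=\Omega$. By concavity of the square root,
\[
\tfrac12\sqrt{\pi\Omega}=\sum_k\frac{\varrho_k}{\Omega}\,\E\sqrt{\Omega E_k}\le\E R\le\sqrt\Omega .
\]
This gives the bounds on $\kappa$.

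For the flat profile, $\varrho_k=(\pi k)^{-2}$ and $\E e^{-x^2R^2}=x/\sinh x$, a law studied in \cite{bpy}. Using $R=\pi^{-1/2}\int_0^\infty(1-e^{-x^2R^2})x^{-2}dx$ and the partial fractions of $1/\sinh x$,
\[
\sqrt\pi\,\E R=\int_0^\infty\Big(1-\frac x{\sinh x}\Big)\frac{dx}{x^2}
=\int_0^\infty\sum_{k\ge1}\frac{2(-1)^{k+1}}{x^2+\pi^2k^2}\,dx=\sum_{k\ge1}\frac{(-1)^{k+1}}k=\ln2 .
\]
Termwise integration is allowed because the partial sums are dominated by the first term. Hence $\kappa=1/(8\ln^22)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:trade}}\label{app:trade}

Write $\eta=\eta_L$ and fix a small $\delta>0$.

\subsection{Construction}

We choose a target $g$ that is close to $1$ on most of $\T$ and nearly vanishes wherever the $m_j$ are large.

Let $\eps=\eta^{1/(1+3\delta)}$ and $T_i=\sum_{z_j\in S_i}t_j$. Lemma~\ref{lm:res} gives $\E T_i^{1-\delta}\le C$. Call $i$ \emph{bad} if $T_i>1/\eps$. Let $\mathcal E\subset\T$ consist of the points within angular distance $T_i^\delta/L$ of $I_i$ for some bad $i$. Then
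\[
\E|\mathcal E|\le\frac CL\sum_i\E\big[T_i^\delta1_{\{T_i>1/\eps\}}\big]\le C\eps^{1-2\delta}.
\]

Take a smooth even function $\chi$ supported in $[-1/4,1/4]$, with $0\le\chi\le1=\chi(0)$. Put $G(z)=\sum_d\chi(d/n)z^d$, and let $g$ be the convolution of $G$ with the indicator of $\T\setminus\mathcal E$. Then $g$ is real and has degree at most $n/4$. Also $\hat g_0=1-|\mathcal E|$ and $\sum_{d\ne0}|\hat g_d|^2\le|\mathcal E|$.

Fix an integer $k\ge1+1/\delta$. For $x\ge0$, the derivatives of $y\mapsto\chi(y)e^{\pm xy}$ up to order $k$ are bounded by $Ce^{x/2}$. Summing by parts $k$ times gives
\[
|G(e^{\pm x/n+\ii\theta})|\le CLe^{x/2}(1+L|\theta|)^{-k},\qquad|\theta|\le\pi .
\]
Thus $|g(z_j)|\le Ce^{x_j/2}$ for every $j$. If $z_j$ lies in a bad sector $S_i$, then
\[
|g(z_j)|\le Ce^{x_j/2}T_i^{-\delta(k-1)}\le Ce^{x_j/2}/T_i .
\]
For $c_j=m_jg(z_j)$, the sums $\tau_i$ of Lemma~\ref{lm:syn} therefore satisfy $L^2\tau_i\le C\min\{T_i,1/\eps\}$.

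Take $p=2/(1-\delta)$. Then $\E(L^2\tau_i)^p\le C\eps^{-(p-1+\delta)}$, and $(p-1+\delta)/p\le1/2+\delta$. Lemma~\ref{lm:syn}(b) gives
\[
\|\tilde b_g\|_2\le\|b_g\|_2=O_P(L^{-1/2}\eps^{-1/2-\delta}).
\]
Since $\hat g_0\to1$ in probability, $\tilde b_g$ is a Rake with probability tending to one. By \eqref{eq:poly} it has $1/\eta(\vb)=O_P(\eps^{-1-2\delta})$ and $\nu(\vb)=O_P(\eps^{1-2\delta})$. Hence, with probability tending to one, $\eta(\vb)\ge\eta$ and
\begin{equation}\label{eq:up}
\nu_{\min}(\eta)\le\eta^{(1-3\delta)/(1+3\delta)}.
\end{equation}

\subsection{Converse}

We show that $g$ must be small on average at the deep spectral nulls of the channel, and that these nulls are evenly spread.

Now let $\eps=\eta^{1/(1-2\delta)}$, with $\delta$ so small that $L\eps\to\infty$. Select the zeros with $e^{-\eps/n}\le|z_j|\le1$. By Lemma~\ref{lm:count}(b), their expected number $J$ lies between $cL\eps$ and $CL\eps$. Let $\mu$ put mass $1/J$ at $z_j/|z_j|$ for each selected zero. Then $\E\hat\mu_0=1$, and $\E\hat\mu_d=0$ for $d\ne0$ by rotation. For every $d$, integrating over the annulus gives
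\begin{equation}\label{eq:mu}
\Var\hat\mu_d\le J^{-2}\Big(J+\iint|\lambda_2-\lambda_1\lambda_1|\Big)\le J^{-2}(J+CL\eps^2)\le C/J .
\end{equation}

Take any Rake with $\eta(\vb)\ge\eta$, scaled so that $\hat g_0=1$. Then $\|b\|_2=O_P((\eta L)^{-1/2})$. This bound and those below are uniform over such Rakes.

Let $\cN_i'$ count the selected zeros in $S_i$, and put $M_i=L^{-3/2}\sup_{S_i\cap\mathbb D}|a'|$. By Lemma~\ref{lm:syn}(a) and rotation, all moments of $M_i$ are bounded. So are those of $\cN_i'\le\cN_i$. Since $\Pr(\cN_i'>0)\le C\eps$, H\"older's inequality gives $\E(\cN_i'M_i)^2\le C\eps^{1-\delta}$.

At a selected zero in $S_i$ we have $|a(z_j/|z_j|)|\le C\eps\sqrt L\,M_i$. The Cauchy--Schwarz inequality and Lemma~\ref{lm:syn}(a), applied to $b$, give
\begin{equation}\label{eq:null}
\Big|\int g\,d\mu\Big|\le\frac{C\eps\sqrt L}J\Big(\sum_i(\cN_i'M_i)^2\Big)^{1/2}\sqrt L\,\|b\|_2
=O_P\Big(\sqrt{\eps^{1-\delta}/\eta}\Big)=o_P(1).
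\end{equation}

Next, put $d_0=\lceil L\eps^7\rceil$ and
\[
\varphi(\theta)=\sum_{0<|d|<d_0}(1-|d|/d_0)\,\hat\mu_de^{\ii d\theta}.
\]
By \eqref{eq:mu}, $\E\|\varphi\|_2^2\le C(d_0-1)/J\le C\eps^6$. The function $\varphi+\hat\mu_0$ is the convolution of $\mu$ with a Fej\'er kernel, which is bounded by $Cd_0(1+d_0|\theta|)^{-2}$. Since $d_0\le L$, the suprema of any translate of this kernel over the arcs $I_i$ sum to at most $CL$. Minkowski's inequality then gives $(\E|\varphi(\theta)|^6)^{1/6}\le CL/J\le C/\eps$. Therefore $\|\varphi\|_3\le(\|\varphi\|_2\|\varphi\|_6)^{1/2}=O_P(\eps)$, and
\begin{equation}\label{eq:low}
\Big|\int_\T g\varphi\Big|\le\|b\|_2\|a\|_6\|\varphi\|_3=O_P(\eps/\sqrt\eta)=o_P(1).
\end{equation}

By Parseval's identity,
\[
\int g\,d\mu=\hat\mu_0+\int_\T g\varphi+\sum_{0<|d|\le n}\min\{|d|/d_0,1\}\,\hat g_d\overline{\hat\mu_d}.
\]
By \eqref{eq:mu}--\eqref{eq:low}, the last sum is $-1+o_P(1)$. The Cauchy--Schwarz inequality and \eqref{eq:poly} yield
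\[
1-o_P(1)\le\nu(\vb)\sum_{d=1}^n\min\{d/d_0,1\}^2\,\frac{|\hat\mu_d|^2}{\omega_d}.
\]
Since $1/\omega_d\le1+N_c/d$, the sum on the right has mean at most
\[
\frac CJ\big(L+N_c+N_c\ln(L/d_0)\big)\le C\eps^{-1}\ln(1/\eps).
\]
Thus $\nu_{\min}(\eta)\ge\eps^{1+\delta}=\eta^{(1+\delta)/(1-2\delta)}$ with probability tending to one. As $\delta$ is arbitrarily small, this and \eqref{eq:up} prove the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:game}}\label{app:game}

Let $a_k$ and $b_k$ be the channel and ZRake polynomials of user $k$. Let $\pi_k$ be the probability measure on $\T$ with density $|b_k|^2/\|b_k\|_2^2$. Put $A_j=|a_j|^2/(L\sigma_j^2)$ and $Y_j=\sigma_j^2/h_j^{\rm Z}$. Parseval's identity in \eqref{eq:mai} gives
\[
H_{kj}=\frac LN\,X_{kj}Y_j,\qquad X_{kj}=\int A_j\,d\pi_k\quad(j\ne k).
\]
By Theorem~\ref{th:law}, the $Y_j$ converge jointly to $1/(\kappa Z_j^2)$, with independent standard normal $Z_j$. Taking Laplace transforms shows that $\sum_jY_j\to K^2/(\kappa Z^2)$ in distribution.

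Replace each $a_j(z)$ by $a_j(e^{\ii\phi_j}z)$, with independent uniform phases $\phi_j$. This preserves the joint law of the channels. It rotates each ZRake and leaves each $Y_j$ unchanged. Condition on the unrotated channels and average over the phases. Jensen's inequality gives $\E_\phi X_{kj}^2\le\int_\T A_j^2$. If $X_{kj}\le\delta$, then $\pi_k\{A_j\le2\delta\}\ge1/2$. Hence $\Pr_\phi(X_{kj}\le\delta)\le2|\{A_j\le2\delta\}|$.

At two distinct points of $\T$, the values of $A_j$ converge, with all moments, to independent unit exponentials. By the second-moment method, $\int_\T A_j^2\to2$ and $|\{A_j\le2\delta\}|\to1-e^{-2\delta}$ in probability. So, for fixed $\delta>0$ and with probability tending to one,
\begin{equation}\label{eq:X}
\E_\phi X_{kj}^2\le3,\qquad {\Pr}_\phi(X_{kj}\le\delta)\le4\delta\qquad\text{for all }j\ne k .
\end{equation}

For the upper bound on $r(\mathbf H)$, conjugate $\mathbf H$ by $\operatorname{diag}(\sqrt{Y_j})$ and use the Frobenius norm:
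\[
\frac NL\,r(\mathbf H)\le\Big(\sum_{j\ne k}X_{kj}^2Y_kY_j\Big)^{1/2}.
\]
By \eqref{eq:X} and Markov's inequality, this is at most $\sqrt{6/\eps}\sum_jY_j$ with conditional probability at least $1-\eps/2$. Thus $(N/L)r(\mathbf H)\le C_1K^2$ with probability at least $1-\eps-o(1)$, where $C_1$ depends only on $\eps$ and $\kappa$.

For the lower bound, let $k$ and $j$ index the two largest of $Y_1,\dots,Y_K$. These indices do not depend on the phases. The spectral radius of a nonnegative matrix is at least that of any principal submatrix, so
\[
\frac NL\,r(\mathbf H)\ge\sqrt{X_{kj}X_{jk}Y_kY_j}.
\]
The probability that at least two of the $|Z_i|$ are below $A/K$ tends to one as $A\to\infty$, uniformly in $K\ge2$. Indeed, for $K\le\sqrt A$ it is at least $\Pr(|Z|<\sqrt A)^2$. For $K>\sqrt A$, the count is binomial with mean at least a constant times $\sqrt A$.

Choose $A$ so that this probability exceeds $1-\eps/2$, and take $\delta=\eps/16$ in \eqref{eq:X}. Then $(N/L)r(\mathbf H)\ge c_1K^2$ with probability at least $1-\eps-o(1)$, where $c_1=\delta/(\kappa A^2)$. Since $N/L\to\rho N_f$, the criterion $\bar\gamma\,r(\mathbf H)<1$ gives the theorem with $C=2C_1$ and $c=c_1/2$. \hfill$\blacksquare$

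\begin{thebibliography}{99}
\bibitem{gezici} S. Gezici, H. Kobayashi, H. V. Poor, and A. F. Molisch, ``Performance evaluation of impulse radio UWB systems with pulse-based polarity randomization,'' \emph{IEEE Trans. Signal Process.}, vol.~53, 2005; arXiv:cs/0501049.
\bibitem{blpt} G. Bacci, M. Luise, H. V. Poor, and A. M. Tulino, ``Energy-efficient power control in impulse radio UWB wireless networks,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~1, 2007; arXiv:cs/0701017.
\bibitem{goodman} D. J. Goodman and N. B. Mandayam, ``Power control for wireless data,'' \emph{IEEE Pers. Commun.}, vol.~7, 2000.
\bibitem{blp} G. Bacci, M. Luise, and H. V. Poor, ``Performance of Rake receivers in IR-UWB networks using energy-efficient power control,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, pp.~2289--2299, 2008; arXiv:cs/0701034.
\bibitem{chiang} S. Gezici, M. Chiang, H. V. Poor, and H. Kobayashi, ``Optimal and suboptimal finger selection algorithms for MMSE Rake receivers in impulse radio UWB systems,'' arXiv:cs/0604092.
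\bibitem{kuchi} K. Kuchi, ``Performance limits of conventional and widely linear DFT-precoded-OFDM receivers in wideband frequency-selective channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2014:159.
\bibitem{wilson} G. Wilson, ``Factorization of the covariance generating function of a pure moving average process,'' \emph{SIAM J. Numer. Anal.}, vol.~6, 1969.
\bibitem{jezek} J. Je\v{z}ek, ``Conjugated and symmetric polynomial equations. II: Discrete-time systems,'' \emph{Kybernetika}, vol.~19, 1983.
\bibitem{shepp} L. A. Shepp and R. J. Vanderbei, ``The complex zeros of random polynomials,'' \emph{Trans. Amer. Math. Soc.}, vol.~347, 1995.
\bibitem{ms} M. Michelen and J. Sahasrabudhe, ``Random polynomials: The closest roots to the unit circle,'' arXiv:2010.10869.
\bibitem{cnyz} N. A. Cook, H. H. Nguyen, O. Yakir, and O. Zeitouni, ``Universality of Poisson limits for moduli of roots of Kac polynomials,'' arXiv:2105.08592.
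\bibitem{foschini} G. J. Foschini and Z. Miljanic, ``A simple distributed autonomous power control algorithm and its convergence,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42, 1993.
\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, 3rd ed. Cambridge Univ. Press, 2002.
\bibitem{kahane} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed. Cambridge Univ. Press, 1985.
\bibitem{azais} J.-M. Aza\"{\i}s and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{ns} F. Nazarov and M. Sodin, ``Correlation functions for random complex zeroes: Strong clustering and local universality,'' \emph{Commun. Math. Phys.}, vol.~310, 2012.
\bibitem{bpy} P. Biane, J. Pitman, and M. Yor, ``Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions,'' \emph{Bull. Amer. Math. Soc.}, vol.~38, 2001.
\end{thebibliography}

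\end{document}
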